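\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}

\title{Pessimism Without a Decoder: A Sharp Threshold for\\ Selecting Experiences from an I.I.D.\ Memory Bank}
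\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that prompts a language model with $k$ stored experiences must avoid prompts on which the model is unreliable. The guarantee for CoPS (Yang et al., 2024) achieves this with a decoder that reports the pretraining probability of every prompt up to a bounded factor. We determine the worst-case cost of having no decoder. We assume that the memory bank holds $m$ i.i.d.\ experiences, and that the model has mean squared value error at most $\epsilon^2$ on $k$ independent experiences from the same distribution. The agent competes with any rule that retrieves $k$ out of $b$ experiences and whose output, averaged over the bank, has $\chi^2$ coverage at most $C$. With an exact decoder, suboptimality $2\epsilon\sqrt C$ is attainable. Without one, the problem is governed by
\[
\Lambda=k\bigl[\psi(b/m)-\psi(k/m)\bigr],\qquad \psi(x)=1+\frac{(1-x)\log(1-x)}{x}.
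\]
If $2k\le b\le m$ and $kb/m\to\infty$, the minimax suboptimality subject to $\epsilon^2C\le e^{-\alpha\Lambda}$ tends to $1$ for every fixed $\alpha\in(0,1)$ and to $0$ for every fixed $\alpha>1$. When the agent and the comparator share one bank and $1\ll k\ll m$, the cost is a factor $e^{(1+o(1))k}$ in squared error. On the other hand, a bank of size $4kb$ replaces the decoder up to a constant factor, and for $2k\le b\le m$ this order is necessary. The results are statistical, and the selector that attains them is not computationally efficient.
\end{abstract}

\section{Introduction}

Agents built on large language models (LLMs) often keep a memory bank of past trials and copy a few of them into the prompt. Choosing these experiences for their apparent value moves the prompt away from the pretraining distribution, where the model's accuracy is guaranteed. \citet{yang2024} address this problem with CoPS, which subtracts a penalty for the shift. Their offline theorem bounds the suboptimality by the pretraining error times the square root of a $\chi^2$ coverage coefficient.

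The penalty is computed from a \emph{decoder}, which is assumed to give the pretraining probability of every sequence of experiences up to a bounded factor. That is a great deal of information. The decoder in their implementation only returns an entry of the memory bank. It is tempting to think that the bank should be enough: if its $m$ entries come from the pretraining distribution, then every tuple of $k$ distinct entries is a sample of a pretraining prompt, and there are about $m^k$ such tuples. We therefore ask:

\begin{center}
\textit{How much of the guarantee for pessimistic experience selection survives\\ when the memory bank is the only source of information about coverage?}
\end{center}

We answer this question in the offline, one-step setting, when the bank and the pretraining prompts consist of i.i.d.\ experiences from one unknown distribution. The comparator is any rule that retrieves $k$ experiences from a bank of size $b\le m$. Write $\epsilon^2$ for the mean squared error of the model and $C$ for the coverage of the comparator's output, averaged over the bank. Given an exact decoder, the argument of \citet{yang2024} yields suboptimality at most $2\epsilon\sqrt C$. Our contributions are the following.

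\begin{itemize}[leftmargin=*]
\item \textbf{A lower bound for every selector without a decoder.} Let $2k\le b\le m$ and $kb/m\to\infty$. For an explicit exponent $\Lambda$ of order $kb/m$, we construct instances with $\epsilon^2C\le e^{-(1-o(1))\Lambda}$ on which the comparator earns $1-o(1)$, while every selector earns $o(1)$ on at least one of them (Theorem~\ref{thm:lower}). For a shared bank with $k\ll m$, we have $\Lambda\sim k$.

\item \textbf{A matching upper bound, including the constant in the exponent.} In the same regime, $\chi^2$ pessimism relative to the uniform distribution on tuples of bank entries has vanishing suboptimality once $\epsilon^2C\le e^{-\alpha\Lambda}$ for a fixed $\alpha>1$ (Theorem~\ref{thm:upper}). The main step is a fact about arbitrary retrieval rules. Each can be approximately imitated by a rule whose selection probabilities, given the bank, exceed those predicted by its averaged density by a factor of at most $e^{(1+o(1))\Lambda}$.

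\item \textbf{The bank size that replaces the decoder.} If $m\ge4kb$, the same selector has suboptimality at most $(1+\sqrt2)\epsilon\sqrt C$ (Theorem~\ref{thm:large}). For $2k\le b\le m$, the lower bound rules out any constant factor when $m=o(kb)$.
\end{itemize}

\noindent\textbf{Notations.}
Let $[n]=\{1,\dots,n\}$. The set of ordered $k$-tuples of distinct elements of $[n]$ is $\cI_n$, and its size is $(n)_k=n!/(n-k)!$. For a sequence $x$ and $I=(i_1,\dots,i_k)$, put $x_I=(x_{i_1},\dots,x_{i_k})$. We use $\chi^2(Q,\mu)=\sum_yQ(y)^2/\mu(y)-1$. Logarithms are natural, and $O_\alpha(\cdot)$ hides a constant that depends only on $\alpha$.

\section{Related Work}

\subsection{Pessimism and Experience Selection}
The analysis of CoPS combines the pessimism principle of \citet{jin2021} with the pretraining bounds of \citet{lin2023}. It contains no lower bound. \citet{li2026} give sharp bounds for a different effect of choosing examples, namely the bias of a score computed on the data used for selection. Their lower bound, like ours, relies on many candidates that look good by chance. \citet{ma2021} quantify the cost of an unknown behavior policy in off-policy evaluation for bandits, where logged rewards are observed and the target policy is fixed.

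\subsection{Selecting One Sample Out of Many}
The closest results concern inference-time alignment, which corresponds to $k=1$. \citet{huang2025} show that the rate $\epsilon\sqrt C$ is optimal there. They attain it with about $\sqrt C/\epsilon$ samples, using a quadratic $\chi^2$ penalty and the approximate rejection sampling of \citet{block2023}. \citet{sriraman2026} obtain optimal guarantees for win rate from samples and reward evaluations alone. Our selector is the penalized objective of \citet{huang2025}, applied to all tuples in the bank. Their analysis uses independent candidates, whereas our tuples overlap heavily. The exponent $\Lambda$ measures the effect of this overlap, and to our knowledge it has not been identified before. Recombining samples to reduce the variance of an estimator is studied by \citet{kuntz2021}.

\subsection{Probabilistic Tools}
Our proofs are self-contained, but several ideas come from elsewhere. Writing a selection rule as a mixture of priority rules is standard in auction theory \citep{border1991,cai2012}. Comparing a selected tuple with the winners of smaller samples goes back to \citet{clarkson1989}. \citet{nourdin2019} prove hypercontractivity for decreasing functionals on Poisson space. Lemma~\ref{lem:thin} is an inequality in that spirit, whose right side consists of first moments at other sample sizes. The proof of Theorem~\ref{thm:large} uses conditional resampling \citep{andrieu2010} and the planting trick \citep{achlioptas2008}, in a form close to that of \citet{mossel2022}.

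\section{Methodology}

\subsection{Preliminary}\label{sec:prelim}

Fix a task and a test state. Let $\cX$ be a finite set of experiences. A \emph{context} is a sequence $y\in\cX^k$, so $k=T-1$ in the notation of \citet{yang2024}. Let $\hat v(y)\in[0,1]$ be the expected reward of the LLM given $y$, and let $v(y)\in[0,1]$ be that of the posterior-averaged expert that it was trained to imitate. As in their offline algorithm, the agent can evaluate $\hat v$ and is judged by $v$.

\begin{assumption}\label{ass:model}
There is a distribution $p$ on $\cX$, with full support, such that the memory bank $\cD=(\tau_1,\dots,\tau_m)$ has law $p^{\otimes m}$ and
\[
\EE_{y\sim\mu}\bigl(v(y)-\hat v(y)\bigr)^2\le\epsilon^2,\qquad \mu:=p^{\otimes k}.
\]
\end{assumption}

This is the case in which the context algorithm ignores its history and also fills the bank. Since $|v-\hat v|$ is at most the total variation distance between the two action distributions, the Hellinger bounds used by \citet{yang2024} supply such an $\epsilon$.

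\begin{definition}\label{def:rule}
Let $k\le b\le m$. A \emph{retrieval rule} on $b$ experiences is a randomized map from $\cX^b$ to $\cI_b$. It may depend on $p$ and $v$. Its \emph{retrieval law} is the distribution of $\tau_I$ when $\tau\sim p^{\otimes b}$ and the rule outputs $I$. The set of retrieval laws is $\cQ_b(p)$. The \emph{coverage} of $Q\in\cQ_b(p)$ is $1+\chi^2(Q,\mu)$.
\end{definition}

We measure coverage after averaging over the bank. \citet{yang2024} measure it conditionally on the bank, which by convexity gives a larger bound on average. The difference matters. By Cauchy--Schwarz, any distribution on contexts made from a fixed bank has coverage at least $p(\{\tau_1,\dots,\tau_m\})^{-k}$. This is enormous when experiences are long texts, even for the rule that takes the first $k$ entries. That rule has averaged coverage $1$.

An instance $(\cX,p,v,\hat v,Q)$ is \emph{$(\epsilon,C)$-admissible} if Assumption~\ref{ass:model} holds and the comparator $Q\in\cQ_b(p)$ has coverage at most $C$. A \emph{decoder-free selector} receives $\cX$, $\hat v$, $\cD$ and the numbers $k,b,\epsilon,C$. It may randomize, and it outputs a context $\hat y\in\cX^k$, which need not come from the bank. Define
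\[
\SubOpt:=\EE_{y\sim Q}v(y)-\EE\,v(\hat y),\qquad
\cR_{k,b,m}(\eta):=\sup_{\substack{\epsilon>0,\ C\ge1\\ \epsilon^2C\le\eta}}\ \inf_{\text{selectors}}\ \sup_{\text{instances}}\SubOpt .
\]
The infimum is over decoder-free selectors, and the inner supremum is over $(\epsilon,C)$-admissible instances. Thus $\cR_{k,b,m}(\eta)\in[0,1]$.

\subsection{Proposed Method}

For a nonnegative vector $w=(w_I)_{I\in\cI_m}$, put
\[
\|w\|^2:=(m)_k\sum_{I\in\cI_m}w_I^2 .
\]
For a probability vector, this is one plus its $\chi^2$ divergence from the uniform distribution on $\cI_m$. Algorithm~\ref{alg} uses this quantity as its penalty, so the uniform distribution on index tuples takes the place of the decoder.

\begin{algorithm}[h]
\caption{Pessimism relative to the bank}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Model values $\hat v$, bank $\cD$, bounds $\epsilon$ and $C$, parameter $\Gamma\ge1$.
\STATE Set $\beta=\epsilon/(2\sqrt{\Gamma C})$.
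\STATE Let $\hat w$ maximize $\Phi(w):=\sum_Iw_I\hat v(\tau_I)-\beta\|w\|^2$ over $w\ge0$ with $\sum_Iw_I\le1$.
\STATE Output $\tau_I$ with probability $\hat w_I$. With the remaining probability, output $(\tau_1,\dots,\tau_k)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Limits of Decoder-Free Agents}\label{sec:theory}

\subsection{The Benchmark with an Exact Decoder}

The following is the argument of \citet{yang2024}, applied to retrieval laws.

\begin{proposition}\label{prop:decoder}
A selector that is also given $\mu$ can output a tuple of bank entries with $\SubOpt\le2\epsilon\sqrt C$ on every $(\epsilon,C)$-admissible instance.
\end{proposition}
\begin{proof}
Let $c(P)=\epsilon\sqrt{1+\chi^2(P,\mu)}$, so that $|\EE_P(v-\hat v)|\le c(P)$ by Cauchy--Schwarz. Let $\hat Q$ maximize $\EE_P\hat v-c(P)$ over the compact set $\cQ_b(p)$, and run a rule with law $\hat Q$ on the first $b$ entries. Then
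$\EE_{\hat Q}v\ge\EE_{\hat Q}\hat v-c(\hat Q)\ge\EE_Q\hat v-c(Q)\ge\EE_Qv-2c(Q)$.
\end{proof}

With a decoder, then, $\epsilon^2C\to0$ is enough for vanishing suboptimality.

\subsection{The Threshold Without a Decoder}

For $x\in[0,1]$, define
\begin{equation}\label{eq:Lambda}
\psi(x):=\sum_{j\ge1}\frac{x^j}{j(j+1)},\qquad
\Lambda:=k\Bigl[\psi\Bigl(\frac bm\Bigr)-\psi\Bigl(\frac km\Bigr)\Bigr],\qquad
\lambda:=\frac{kb}{m}.
\end{equation}
On $(0,1)$ we have $\psi(x)=1+(1-x)\log(1-x)/x$, and $\psi(1)=1$. If $2k\le b\le m$, then $\lambda/4\le\Lambda\le\lambda$ (Lemma~\ref{lem:psi}).

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\alpha\in(0,1)$ and all positive integers with $2k\le b\le m$,
\[
\cR_{k,b,m}\bigl(e^{-\alpha\Lambda}\bigr)\ge1-O_\alpha\Bigl(\frac{m}{kb}\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[Matching upper bound]\label{thm:upper}
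For every $\alpha>1$ and all positive integers with $2k\le b\le m$,
\[
\cR_{k,b,m}\bigl(e^{-\alpha\Lambda}\bigr)\le O_\alpha\Bigl(\frac{m}{kb}\Bigr).
\]
Algorithm~\ref{alg} with $\Gamma=e^{(1+2\alpha)\Lambda/3}$ attains this bound.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

When $kb/m\to\infty$, losing the decoder therefore divides the tolerable value of $\epsilon^2C$ by $e^{(1+o(1))\Lambda}$. We note four points.

\begin{itemize}[leftmargin=*]
\item If the agent and the comparator share the bank, then $b=m$ and $\Lambda=-(m-k)\log(1-k/m)$. This is asymptotic to $k$ when $k\ll m$. Enlarging a shared bank does not remove the cost, because the comparator also gains from the new entries.

\item If $m\gg b$, then $\Lambda\sim k(b-k)/(2m)$. A decoder that can only be \emph{sampled} for $N$ more experiences has the effect of replacing $m$ by $m+N$. A decoder computed from $\cD$ and $\hat v$ has no effect on the lower bound.

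\item The hard instances have one useful type of experience and many decoy types. The decoys are rare enough that the model can be wrong on all of them. They are numerous enough that some appear in the bank as often as the useful type.

\item These instances arise from maximum likelihood pretraining with a finite, correctly specified model class (Remark~\ref{rem:mle}).
\end{itemize}

\subsection{Large Memory Banks}

The last theorem treats the remaining regime, in which $kb/m$ is small. It has no additive error term.

\begin{theorem}\label{thm:large}
Let $1\le k\le b$ and $m\ge2b$. On every $(\epsilon,C)$-admissible instance, Algorithm~\ref{alg} with $\Gamma=(m)_k/(m-2b+k)_k$ satisfies
\[
\SubOpt\le\bigl(1+\sqrt\Gamma\bigr)\,\epsilon\sqrt C .
\]
In particular, if $m\ge4kb$, then $\cR_{k,b,m}(\eta)\le(1+\sqrt2)\sqrt\eta$ for all $\eta>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:large}.
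\end{proof}

\begin{itemize}[leftmargin=*]
\item The order $kb$ is necessary when $2k\le b\le m$. If $m=o(kb)$, Theorem~\ref{thm:lower} gives $\cR_{k,b,m}(\eta)/\sqrt\eta\to\infty$ at $\eta=e^{-\Lambda/2}$.

\item Suppose that a quarter of all trials succeed, and that the comparator retrieves $k$ successes from $b=8k$ trials whenever it can. Its coverage is of order $4^k$. Treating whole contexts as independent candidates, the guarantee of \citet{huang2025} asks for about $\sqrt C/\epsilon$ of them. This is at least $C$ whenever $\epsilon\sqrt C\le1$. Theorem~\ref{thm:large} needs $32k^2$ experiences. Their guarantee covers all comparators of coverage $C$, and our saving comes from the fact that this one is a retrieval law.
\end{itemize}

\section{Conclusion, Limitation and Future Work}

For an i.i.d.\ bank drawn from the pretraining distribution, we have determined how far the decoder assumption behind CoPS can be removed from the bank-averaged guarantee. When $2k\le b\le m$, it can be removed at constant cost exactly when the bank is larger than the comparator's by a factor of order $k$. For much smaller banks, the worst-case cost is $e^{(1+o(1))\Lambda}$.

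The results have several limitations. They concern one offline decision. The lower bound is a worst case over $C$ and over the experience space, so it does not predict the behavior of a particular LLM. It also assumes that the selector cannot inspect the pretraining corpus. Algorithm~\ref{alg} needs $\epsilon$ and $C$, and it evaluates $(m)_k$ contexts. If the bank and the pretraining contexts have different distributions, as they may across tasks, our upper bounds extend when the likelihood ratio is known (Remark~\ref{rem:shift}). We do not treat an unknown ratio.

Two questions seem natural. One is which structural assumptions on $\hat v$ allow the threshold to be reached with polynomially many evaluations. The other is how the threshold changes when the agent's own choices determine the later entries of the bank.

\appendix

\section{Additional Details in Section~\ref{sec:theory}}

Both sides of the threshold use the following facts about $\psi$. For $t\ge1$, let
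\[
\omega(t):=\sup_{0<x\le1}\frac{\psi(\min\{1,tx\})}{\psi(x)} .
\]

\begin{lemma}\label{lem:psi}
We have $\omega(t)\to1$ as $t\downarrow1$. If $2k\le b\le m$, then
\[
k\psi(b/m)\le2\Lambda\qquad\text{and}\qquad \lambda/4\le\Lambda\le\lambda\le k .
\]
\end{lemma}
\begin{proof}
By the series in \eqref{eq:Lambda}, $\psi(x)/x$ extends to a continuous nondecreasing function from $[0,1]$ to $[1/2,1]$. For $x'=\min\{1,tx\}$ we have $1\le x'/x\le t$ and $x'-x\le t-1$. The first claim follows by uniform continuity. Monotonicity gives $\psi(k/m)\le(k/b)\psi(b/m)\le\psi(b/m)/2$. Together with $x/2\le\psi(x)\le x$, this proves the other claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
\textbf{Parameters.} Put $\gamma=(1-\alpha)/2$. Choose $t\in(1,2)$, depending only on $\alpha$, with $2(1-1/\omega(t))\le\gamma$. Let
\[
b'=\frac bt,\qquad \rho=\frac{k}{b'},\qquad \rho_0=\frac{m\rho-k}{m-k}.
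\]
Since $k<b'<m$, we have $0<\rho_0<\rho<1$. Direct substitution gives
\begin{equation}\label{eq:ratios}
\frac{\rho_0}{\rho}=\frac{m-b'}{m-k},\qquad \frac{1-\rho_0}{1-\rho}=\frac{m}{m-k}.
\end{equation}
Let $D=m\rho\log\frac{\rho}{\rho_0}+m(1-\rho)\log\frac{1-\rho}{1-\rho_0}$, which is nonnegative because it is a Kullback--Leibler divergence. By \eqref{eq:ratios} and Lemma~\ref{lem:psi},
\begin{align}
k\log\frac{\rho}{\rho_0}-D
&=(m\rho-k)\log\Bigl(1-\frac{b'}m\Bigr)-(m-k)\log\Bigl(1-\frac km\Bigr)\notag\\
&=k\bigl[\psi(b'/m)-\psi(k/m)\bigr]\notag\\
&\ge\Lambda-\bigl(1-1/\omega(t)\bigr)k\psi(b/m)\ \ge\ (1-\gamma)\Lambda.\label{eq:gain}
\end{align}
Set
\[
J=\lceil e^{D+\gamma\Lambda}\rceil\ge2,\qquad \epsilon^2=(J-1)\rho_0^k,\qquad C=\rho^{-k}.
\]
Then \eqref{eq:gain} gives $\epsilon^2\le\epsilon^2C\le e^{-(1-2\gamma)\Lambda}=e^{-\alpha\Lambda}$.

\medskip\noindent\textbf{Instances.} Let $\cX=\{0,1\}^J$. Under $p_0$, the bits are independent with mean $\rho_0$. For $j\in[J]$, the law $p_j$ is the same except that bit $j$ has mean $\rho$. Let $A_i$ be the set of contexts in which all $k$ experiences have bit $i$ equal to $1$. The sets
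\[
G_j=A_j\setminus\bigcup_{i\ne j}A_i
\]
are disjoint. Instance $j$ has $p=p_j$, $v=\ind_{G_j}$ and $\hat v=\ind_{A_1\cup\dots\cup A_J}$. The functions $v$ and $\hat v$ differ only on $\bigcup_{i\ne j}A_i$. This set has $p_j^{\otimes k}$-probability at most $\epsilon^2$, so Assumption~\ref{ass:model} holds.

The comparator looks for experiences with bit $j$ equal to $1$. If at least $k$ of its $b$ experiences qualify, it outputs the first $k$ that do. Otherwise it outputs its first $k$ entries. Conditionally on the first case, the output has law $p_j^{\otimes k}(\cdot\mid A_j)$. The second case contributes a measure of density at most $1$, supported outside $A_j$. The retrieval law $Q$ therefore has density at most $\rho^{-k}$, and its coverage is at most $C$.

In the first case the other bits keep their original law. Since $b\rho=tk$, Chebyshev's inequality gives
\begin{equation}\label{eq:comp}
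\EE_Qv\ge1-\PP\bigl(\Bin(b,\rho)<k\bigr)-\epsilon^2\ge1-\frac{t}{(t-1)^2k}-e^{-\alpha\Lambda}.
\end{equation}

\medskip\noindent\textbf{Failure of any selector.} The inputs to a decoder-free selector, other than the bank, are the same for all $j$. Let $\PP_j$ be the joint law of the bank and the output $\hat y$ when the bank is drawn from $p_j$, including $j=0$. Because the sets $G_j$ are disjoint, some $j\in[J]$ has $\PP_0(\hat y\in G_j)\le1/J$. Fix this $j$.

Let $\ell=\log(d\PP_j/d\PP_0)$. It is a sum of $m$ independent terms, each determined by bit $j$ of one experience. Under $\PP_j$ it has mean $D$. By \eqref{eq:ratios}, its variance is
\[
m\rho(1-\rho)\log^2\frac{m}{m-b'}\le\frac{tkm}{b}\Bigl(\frac{b}{(t-1)m}\Bigr)^2=\frac{t\lambda}{(t-1)^2}.
\]
Here we used $\log\frac m{m-b'}\le\frac{b'}{m-b'}$ and $m-b'\ge m(1-1/t)$. A change of measure, Chebyshev's inequality and $\Lambda\ge\lambda/4$ now give
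\begin{align}
\PP_j(\hat y\in G_j)
&\le\PP_j\bigl(\ell>D+\gamma\Lambda/2\bigr)+e^{D+\gamma\Lambda/2}\,\PP_0(\hat y\in G_j)\notag\\
&\le\frac{64\,t}{(t-1)^2\gamma^2\lambda}+e^{-\gamma\Lambda/2}.\label{eq:sel}
\end{align}
The left side is the selector's value on instance $j$. By Lemma~\ref{lem:psi}, each error term in \eqref{eq:comp} and \eqref{eq:sel} is $O_\alpha(1/\lambda)$. This proves the theorem.
\end{proof}

\begin{remark}[Realization by pretraining]\label{rem:mle}
Instance $j$ fits the pretraining model of \citet{yang2024}. Take one task, one state, $T=k+1$, and actions $\cX\cup\{\mathsf{yes},\mathsf{no}\}$, with reward $1$ only for $\mathsf{yes}$. The context algorithm draws its action from $p_j$. The expert plays $\mathsf{yes}$ on contexts in $G_j$ and $\mathsf{no}$ on all others, including shorter ones.

Let the model class consist of the $J+1$ policies defined in this way by $G_1,\dots,G_J$ and $\bigcup_iA_i$. It contains the expert. Its log-cardinality is $O_\alpha(1+\lambda)$, because $D\le k\log(\rho/\rho_0)\le\lambda/(t-1)$. The last policy has value function $\hat v$. With probability at least $1-n_{\rm pre}\epsilon^2$, it fits every label in $n_{\rm pre}$ pretraining sequences and hence maximizes the likelihood. If ties are broken in its favor, pretraining returns $\hat v$ with probability $1-o(1)$ whenever $n_{\rm pre}=o(e^{\alpha\Lambda}C)$.
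\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

From now on, fix $Q\in\cQ_b(p)$ and let $g=Q/\mu$. Its coverage is $\EE_Qg$. We first reduce the problem to imitating $Q$ with weights that are spread over the bank.

\begin{definition}\label{def:smooth}
A \emph{$(\Gamma,\xi)$-smoothing} of $Q$ is a random vector $w\ge0$ on $\cI_m$, defined jointly with $\cD$ and satisfying $\sum_Iw_I\le1$, with two properties.
\begin{enumerate}[label=(\roman*)]
\item The measure $Q'(y):=\EE\sum_Iw_I\ind\{\tau_I=y\}$ satisfies $Q'\le Q$ and has mass at least $1-\xi$.
\item For every $y$, we have $(m)_k\,\EE\sum_Iw_I^2\ind\{\tau_I=y\}\le\Gamma g(y)Q(y)$.
\end{enumerate}
\end{definition}

A smoothing may depend on $p$ and $Q$. It is used only in the analysis.

\begin{lemma}\label{lem:regret}
If the comparator of an $(\epsilon,C)$-admissible instance has a $(\Gamma,\xi)$-smoothing, then Algorithm~\ref{alg} with parameter $\Gamma$ satisfies $\SubOpt\le(1+\sqrt\Gamma)\epsilon\sqrt C+\xi$.
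\end{lemma}
\begin{proof}
Let $\hat\epsilon^2=(m)_k^{-1}\sum_I(v(\tau_I)-\hat v(\tau_I))^2$. Each $\tau_I$ has law $\mu$, so $\EE\hat\epsilon^2\le\epsilon^2$. By Cauchy--Schwarz,
\[
\sum_I\hat w_I\bigl(\hat v(\tau_I)-v(\tau_I)\bigr)\le\hat\epsilon\,\|\hat w\|\le\beta\|\hat w\|^2+\frac{\hat\epsilon^2}{4\beta}.
\]
Let $w$ be the smoothing. Since $v\ge0$ and $\hat w$ maximizes $\Phi$,
\[
\EE\,v(\hat y)\ge\EE\,\Phi(\hat w)-\frac{\epsilon^2}{4\beta}\ge\EE\,\Phi(w)-\frac{\epsilon^2}{4\beta}
\ge\EE_Q\hat v-\xi-\beta\Gamma C-\frac{\epsilon^2}{4\beta}.
\]
The last step uses (i) and the sum of (ii) over $y$. Finally, $\EE_Q\hat v\ge\EE_Qv-\epsilon\sqrt C$, and our choice of $\beta$ gives $\beta\Gamma C+\epsilon^2/(4\beta)=\epsilon\sqrt{\Gamma C}$.
\end{proof}

\begin{remark}[Known distribution shift]\label{rem:shift}
Suppose that error and coverage are measured under a distribution $\mu'=\kappa\mu$, where the ratio $\kappa>0$ is known. Replace $w_I^2$ by $w_I^2/\kappa(\tau_I)$ in $\|w\|^2$, and weight the terms of $\hat\epsilon^2$ by $\kappa(\tau_I)$. Property (ii) gives $\EE\|w\|^2\le\Gamma(1+\chi^2(Q,\mu'))$, and the proof is otherwise unchanged. Hence Theorems~\ref{thm:upper} and~\ref{thm:large} also hold in this setting.
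\end{remark}

The next lemma replaces an arbitrary rule by one under which extra entries can only hurt a given tuple. Let $\bot$ denote an erased entry and put $\cX_\bot=\cX\cup\{\bot\}$. A context $y\in\cX^k$ is \emph{available} in $z\in\cX_\bot^m$ if $z_I=y$ for some $I\in\cI_m$.

A \emph{priority rule} is specified by an ordered list of distinct contexts, possibly empty. It finds the first available context $y$ on the list and chooses uniformly among the tuples $I$ with $z_I=y$. If no listed context is available, it abstains. The output law of a rule that may abstain is a measure of mass at most $1$.

\begin{lemma}\label{lem:priority}
Let $Z$ be a random element of $\cX_\bot^m$. Consider any randomized rule that outputs a context available in $Z$ or abstains. Its output law is also that of a priority rule whose list is random and independent of $Z$.
\end{lemma}
\begin{proof}
There are finitely many lists, so the convex hull of their output laws is closed. Suppose that the given law lies outside this hull. Then some $u:\cX^k\to\mathbb R$ has a strictly larger integral under it than under any priority rule. List the contexts with $u>0$ in decreasing order of $u$. For every $z$, this priority rule maximizes the value of $u$ at the output, with abstention counted as $0$. This is a contradiction.
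\end{proof}

Call $h:\cX_\bot^n\to[0,\infty)$ \emph{decreasing} if erasing a coordinate never lowers its value. For $S\subseteq[n]$, let $x^S$ be $x$ with the coordinates outside $S$ erased. For $\delta\in(0,1]$ and $q\ge1$, define
\[
(T_\delta h)(x):=\sum_{S\subseteq[n]}\delta^{|S|}(1-\delta)^{n-|S|}h(x^S),\qquad \delta_q:=1-(1-\delta)^q .
\]
Below, $X\sim p^{\otimes n}$ and $\|\cdot\|_q$ is the norm of $L^q(p^{\otimes n})$.

\begin{lemma}[Thinning inequality]\label{lem:thin}
Let $q>1$, $\theta=1-1/q$ and $\zeta\in(0,1]$. Put
\[
A=\zeta^{-\theta}(1-\theta+\theta\zeta),\qquad B=\zeta^{-\theta}(1-\theta)\delta_q,
\]
so that $0<B\le A$. Every decreasing $h$ satisfies
\[
\|T_\delta h\|_q\le\sum_{S\subseteq[n]}B^{|S|}(A-B)^{n-|S|}\,\EE\,h(X^S).
\]
\end{lemma}
\begin{proof}
First let $n=1$. If $h(\bot)=0$, then $h=0$. Otherwise scale so that $h(\bot)=1$, which gives $0\le h\le1$. By convexity, $(1-\delta+\delta h)^q\le1-\delta_q+\delta_qh$. Hence $\|T_\delta h\|_q\le u^{1-\theta}$, where $u=1-\delta_q+\delta_q\EE h(X)$. The weighted inequality of arithmetic and geometric means gives
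\[
u^{1-\theta}\le\zeta^{-\theta}\bigl((1-\theta)u+\theta\zeta\bigr)=(A-B)h(\bot)+B\,\EE h(X).
\]

For general $n$, write $T_\delta=T^{(1)}\cdots T^{(n)}$, where $T^{(i)}$ acts on coordinate $i$. Let $U^{(i)}$ apply the map $h\mapsto(A-B)h(\bot)+B\,\EE h(X_i)$ in coordinate $i$. These operators have nonnegative coefficients, so they preserve the decreasing property in the other coordinates. Operators on different coordinates commute. Apply the case $n=1$ in the first coordinate, with the others fixed, and then integrate over the others:
\[
\|T^{(1)}\cdots T^{(n)}h\|_q\le\|T^{(2)}\cdots T^{(n)}U^{(1)}h\|_q .
\]
Repeating this step gives the bound $U^{(n)}\cdots U^{(1)}h$, which expands to the stated sum.
\end{proof}

We can now construct the smoothing.

\begin{lemma}\label{lem:smooth}
Let $k\le b\le m$ with $k<m$. Let $\delta\in(0,1]$, $q>1$, $\theta=1-1/q$ and $\Gamma\ge1$. Every $Q\in\cQ_b(p)$ has a $(\Gamma,\xi)$-smoothing with
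\[
\xi=\PP\bigl(\Bin(m,\delta)<b\bigr)+\Bigl(\frac{e^{\Lambda_{q,\delta}}}{\Gamma}\Bigr)^{\theta},\qquad
\Lambda_{q,\delta}:=k\bigl[q\,\psi(\min\{1,q\delta\})-\psi(k/m)\bigr].
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: a priority rule on a thinned bank.} Obtain $Z$ from $\cD$ by keeping each entry independently with probability $\delta$ and erasing it otherwise. If at least $b$ entries survive, run the comparator on the first $b$ survivors. Otherwise abstain. The output law is
\[
Q_0=\PP\bigl(\Bin(m,\delta)\ge b\bigr)\,Q .
\]
By Lemma~\ref{lem:priority}, some random priority rule also has output law $Q_0$ on $Z$. We use this rule for the rest of the proof.

Let $n=m-k$. For $y\in\cX^k$ and $z\in\cX_\bot^n$, let $h_y(z)$ be the probability that the rule chooses $(1,\dots,k)$ on input $(y,z)$. For a fixed list, this probability is
\[
\frac{\ind\{y\text{ is listed and no earlier context is available in }(y,z)\}}{\#\{I\in\cI_m:(y,z)_I=y\}}.
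\]
Erasing an entry of $z$ cannot lower the numerator or raise the denominator. Thus $h_y$ is decreasing. Priority rules treat all positions alike, so $h_y$ is also symmetric. For the same reason, the conditional probability of choosing $I$ given $\cD$ is
\[
u_I=\frac{W_{\tau_I}(\tau_{-I})}{(m)_k},\qquad W_y:=(m)_k\,\delta^k\,T_\delta h_y ,
\]
where $\tau_{-I}$ lists the entries outside $I$. Summing over $I$ shows that $Q_0(y)=\mu(y)\,\EE W_y(X)$. In particular,
\begin{equation}\label{eq:mean}
\EE\,W_y(X)\le g(y).
\end{equation}

\medskip\noindent\textbf{Step 2: a moment bound.} Let $\pi_j(y)=\EE\,h_y(X^S)$ for any $S$ of size $j$. Run the rule on $j+k$ i.i.d.\ entries, with the remaining positions erased. Each of the $(j+k)_k$ possible tuples is chosen with probability $\EE_\mu\pi_j$, and at most one is chosen. Therefore $\EE_\mu\pi_j\le1/(j+k)_k$.

Apply Lemma~\ref{lem:thin} and use the identity $\binom nj(m)_k/(j+k)_k=\binom m{j+k}$:
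\begin{equation}\label{eq:moment}
\EE_{y\sim\mu}\|W_y\|_q\le\delta^k\sum_{j=0}^n\binom m{j+k}B^j(A-B)^{n-j}\le\Bigl(\frac\delta B\Bigr)^kA^m .
\end{equation}
Choose $\zeta=1-k/m$. Then $m\log A\le-\theta m\log\zeta-\theta k$, and $\log(\delta/B)=\theta\log\zeta+\log(q\delta/\delta_q)$. The logarithm of the right side of \eqref{eq:moment} is thus at most
\[
k\log\frac{q\delta}{\delta_q}-\theta\bigl[k+(m-k)\log\zeta\bigr]
=k\log\frac{q\delta}{\delta_q}-\theta k\,\psi(k/m).
\]
Differentiation gives $\frac{d}{dr}\log(r\delta/\delta_r)=\psi(\delta_r)/r$ for $r\ge1$, including when $\delta=1$. Also $\delta_1=\delta$ and $\delta_r\le\min\{1,r\delta\}$. Hence
\[
\log\frac{q\delta}{\delta_q}=\int_1^q\frac{\psi(\delta_r)}{r}\,dr\le(q-1)\,\psi(\min\{1,q\delta\}).
\]
Since $q-1=\theta q$, we conclude that
\begin{equation}\label{eq:moment2}
\EE_{y\sim\mu}\|W_y\|_q\le e^{\theta\Lambda_{q,\delta}}.
\end{equation}

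\medskip\noindent\textbf{Step 3: truncation.} Set $w_I=u_I\,\ind\{(m)_ku_I\le\Gamma g(\tau_I)\}$. Then $Q'\le Q_0\le Q$. Moreover $(m)_kw_I^2\le\Gamma g(\tau_I)w_I$, which gives property (ii).

The mass removed from $Q_0$ is $\EE_\mu L$, where
\[
L(y)=\EE\bigl[W_y(X)\ind\{W_y(X)>\Gamma g(y)\}\bigr].
\]
By \eqref{eq:mean}, $L(y)\le g(y)$, so $L(y)=0$ when $g(y)=0$. When $g(y)>0$, we also have $L(y)\le\|W_y\|_q^q\,(\Gamma g(y))^{1-q}$. Combining these bounds,
\[
L(y)=L(y)^\theta L(y)^{1/q}\le g(y)^\theta\,\|W_y\|_q\,(\Gamma g(y))^{-\theta}=\Gamma^{-\theta}\|W_y\|_q .
\]
Averaging over $y$ and using \eqref{eq:moment2} proves property (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\gamma=(\alpha-1)/3$, so that $\Gamma=e^{(1+2\gamma)\Lambda}$ and $\epsilon^2C\le e^{-(1+3\gamma)\Lambda}$. Choose $t>1$, depending only on $\alpha$, with $2(t\,\omega(t^2)-1)\le\gamma$. Take $q=t$ and $\delta=\min\{1,tb/m\}$. By Lemma~\ref{lem:psi},
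\[
\Lambda_{q,\delta}\le\Lambda+\bigl(t\,\omega(t^2)-1\bigr)k\psi(b/m)\le(1+\gamma)\Lambda .
\]
If $\delta=1$, then $\PP(\Bin(m,\delta)<b)=0$. Otherwise the binomial variable has mean $tb$, and Chebyshev's inequality bounds this probability by $t/((t-1)^2b)$. Lemmas~\ref{lem:regret} and~\ref{lem:smooth} give
\[
\SubOpt\le2e^{-\gamma\Lambda/2}+\frac{t}{(t-1)^2b}+e^{-(1-1/t)\gamma\Lambda}.
\]
Since $\Lambda\ge\lambda/4$ and $b\ge\lambda$, each term is $O_\alpha(1/\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

We construct a smoothing that loses no mass. For a sequence $x$ of length $r\ge k$, define $N(x)=\sum_{I\in\cI_r}g(x_I)$.

Given $n\ge b$ i.i.d.\ experiences, run the comparator on the first $b$. Its output, followed by the last $n-b$ experiences, is a sequence $V$ of length $r=n-b+k$, which we call the \emph{pool}. The law of $V$ has density $g(x_1,\dots,x_k)$ with respect to $p^{\otimes r}$. In particular, $N(V)>0$ almost surely. Averaging over permutations shows that every symmetric function $F$ satisfies
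\begin{equation}\label{eq:plant}
\EE\,F(V)=\frac{\EE[N(X)F(X)]}{(r)_k},\qquad X\sim p^{\otimes r}.
\end{equation}
In each use of \eqref{eq:plant}, we set $F=0$ where $N=0$.

\begin{lemma}\label{lem:negative}
For $n\ge b$ and $\tau\sim p^{\otimes n}$, we have $N(\tau)>0$ almost surely and $\EE[1/N(\tau)]\le1/(n-b+k)_k$.
\end{lemma}
\begin{proof}
The pool consists of entries from distinct positions of $\tau$, so $N(\tau)\ge N(V)>0$. Taking $F=1/N$ in \eqref{eq:plant} gives $\EE[1/N(V)]\le1/(r)_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Form the pool $V$ from the whole bank, so that $r=m-b+k$. Set $w_I=g(\tau_I)/N(V)$ if all positions in $I$ belong to the pool, and $w_I=0$ otherwise. These weights sum to $1$.

Fix $y$ with $g(y)>0$, since other contexts receive no weight. Apply \eqref{eq:plant} with $F(x)=g(y)\sum_I\ind\{x_I=y\}/N(x)$. This gives
\[
\EE\sum_Iw_I\ind\{\tau_I=y\}=g(y)\mu(y)=Q(y),
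\]
so property (i) holds with $\xi=0$.

Next apply \eqref{eq:plant} with $F(x)=g(y)^2\sum_I\ind\{x_I=y\}/N(x)^2$. By symmetry,
\begin{align*}
\EE\sum_Iw_I^2\ind\{\tau_I=y\}
&=g(y)^2\,\EE\Bigl[\frac{\ind\{(X_1,\dots,X_k)=y\}}{N(X)}\Bigr]\\
&\le g(y)^2\mu(y)\,\EE\Bigl[\frac1{N(X_{k+1},\dots,X_r)}\Bigr]
\le\frac{g(y)Q(y)}{(m-2b+k)_k}.
\end{align*}
The first inequality drops the terms of $N(X)$ that use the first $k$ coordinates and then uses independence. The second is Lemma~\ref{lem:negative} with $n=r-k=m-b\ge b$.

Thus $w$ is a $(\Gamma,0)$-smoothing with $\Gamma=(m)_k/(m-2b+k)_k$, and Lemma~\ref{lem:regret} gives the first claim. If $m\ge4kb$, Bernoulli's inequality gives
\[
\Gamma\le(1-2b/m)^{-k}\le(1-2kb/m)^{-1}\le2,
\]
which proves the second.
\end{proof}

\end{document}
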